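# Sharp Conditions on Constant and Power-Law Parameters in an Algorithm for Pseudomonotone Variational Inequalities and Pseudocontractive Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the algorithm of Yao, Postolache and Yao for a common solution of a variational inequality and a pseudocontractive fixed point problem in a Hilbert space. We assume that a common solution exists, and that the operator of the inequality is pseudomonotone, uniformly continuous on bounded sets, and either weakly sequentially continuous or monotone. Without changing the algorithm, we prove strong convergence under weaker conditions. They allow its two Ishikawa parameters to vanish and, for suitably chosen parameters, cover every uniformly continuous pseudocontraction. For constant Ishikawa parameters and a Lipschitz constant $L>1$, we determine exactly the pairs that give convergence for all data and all admissible values of the other parameters. For power-law parameters, we determine exactly the exponents that give convergence for all Lipschitz pseudocontractions, and those that do so for all pseudocontractions of a given Hölder type. The counterexamples have dimension at most three.

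## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $f:C\to H$, let $VI(C,f)$ be the set of points $p\in C$ such that
$$\langle f(p),w-p\rangle\ge0,\qquad\forall w\in C.$$
Let $T:C\to C$ and $u\in C$. We seek the point of $\Lambda:=VI(C,f)\cap Fix(T)$ nearest to $u$, under the following standing assumptions:

(i) $f$ is pseudomonotone on $C$ and uniformly continuous on bounded subsets of $C$;

(ii) $f$ is weakly sequentially continuous or monotone;

(iii) $T$ is continuous and pseudocontractive, and $\Lambda\neq\emptyset$.

Korpelevich's extragradient method [2] and the projection and contraction methods [3,4] are the basic explicit methods for monotone variational inequalities. Extragradient methods for pseudomonotone operators are analysed in [5] and, under uniform continuity, in [6].

For Lipschitz pseudocontractions, Mann's iteration can fail [7]. The usual remedy is Ishikawa's step [8],
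$$G_{\delta,\sigma}v=(1-\sigma)v+\sigma T[(1-\delta)v+\delta Tv].$$
Yao, Postolache and Yao [1] combined it with a projection and contraction step and Halpern's anchor [9]; see Algorithm 1 below. Their Theorem 1 asserts strong convergence when $f$ is Lipschitz and weakly sequentially continuous, $T$ is $L$-Lipschitz, and

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\underline\sigma<\sigma_n<\bar\sigma<\delta_n<\bar\delta<\delta_L:=1/(1+\sqrt{1+L^2})$.

The restrictions $\sigma\le\delta<\delta_L$ come from Ishikawa's estimate and are standard in work on this step [10,11]. An inertial method for the same common solution problem is given in [12]. The bound $1/(1+L)$ occurs in [13], for a different, hybrid method. Pseudocontractions that are not Lipschitz have been treated by other schemes: by regularization for the fixed point problem alone [14], and by implicit steps when $f$ is monotone [15].

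The purpose of this paper is to find the true range of validity of Algorithm 1. For $L\ge1$ and $0<\delta<1/(1+L)$, put
$$S_L(\delta)=\min\left\{\frac{2\delta}{1+2\delta+\delta^2L^2},\ \frac{2\delta(1-\delta-\delta L)}{(1-\delta L)^2}\right\}.\tag{1}$$

- Theorem 1 replaces (C2) by $\sigma_n<S_L(\delta_n)$ and $\alpha_n=o\big(\sigma_n(S_L(\delta_n)-\sigma_n)\big)$. It also gives conditions under which $T$ need not be Lipschitz.
- Theorem 2 shows that, for $L>1$, the graph of $S_L$ is the exact boundary for constant $(\delta,\sigma)$ when the other parameters are arbitrary. It decides the boundary points too.
- Theorem 3 gives necessary and sufficient conditions on power-law parameters, for Lipschitz operators and for each Hölder type.

In particular, one fixed choice of parameters works for all Lipschitz and all Hölder pseudocontractions, with no knowledge of constants or exponents (Corollary 1). We know of no earlier necessary and sufficient conditions of this kind for Ishikawa's step. All these results concern Algorithm 1, and we claim no lower bounds for other methods.

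## 2. Preliminaries

An operator $F:C\to H$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$. The operator $T$ is *pseudocontractive* if $A:=I-T$ is monotone. The metric projection satisfies
$$\langle x-P_Cx,\,w-P_Cx\rangle\le0,\qquad\forall w\in C.\tag{2}$$

We measure the failure of $T$ to be $L$-Lipschitz by
$$e_T(L)=\inf\{e\ge0:\ \|Tx-Ty\|\le L\|x-y\|+e(1+\|x\|+\|y\|)\ \ \forall x,y\in C\}.$$
If $e_T(L)\to0$ as $L\to\infty$, then $T$ is uniformly continuous on bounded sets. Since $C$ is convex, $e_T(L)\to0$ for every uniformly continuous $T$.

For $0<\nu<1$, we say that $T$ is of *Hölder type $\nu$* if, for some $M$,
$$\|Tx-Ty\|\le M(1+\|x\|+\|y\|)^{1-\nu}\|x-y\|^\nu,\qquad\forall x,y\in C.$$
This class contains the Lipschitz and the $\nu$-Hölder operators, and for bounded $C$ it is exactly the $\nu$-Hölder class. For such $T$, Young's inequality gives
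$$e_T(L)\le M^{1/(1-\nu)}L^{-\nu/(1-\nu)}.\tag{3}$$

**Lemma 1** ([16]). *If $F:C\to H$ is continuous and pseudomonotone, then $p\in C$ lies in $VI(C,F)$ if and only if $\langle F(w),w-p\rangle\ge0$ for all $w\in C$.*

Testing with $w=Tp$ shows that $VI(C,A)=Fix(T)$. Hence $\Lambda$ is closed and convex. Moreover, $v_k\rightharpoonup v$ and $Av_k\to0$ imply $v\in Fix(T)$.

**Lemma 2** ([17]). *Let $s_n,\epsilon_n\ge0$, $\alpha_n\in(0,1)$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n+\epsilon_n$. If $\sum\alpha_n=\infty$, $\limsup t_n\le0$ and $\sum\epsilon_n<\infty$, then $s_n\to0$.*

**Lemma 3.** *If $v_k\in C$, $v_k\rightharpoonup v$ and $\liminf\langle f(v_k),w-v_k\rangle\ge0$ for all $w\in C$, then $v\in VI(C,f)$.*

**Proof.** If $f$ is monotone, then $\langle f(w),w-v\rangle\ge0$ for all $w\in C$, and Lemma 1 applies.

Let $f$ be weakly sequentially continuous. Along a subsequence, $\langle f(v_k),v-v_k\rangle\to c\ge0$, so $\langle f(v_k),w-v_k\rangle\to\langle f(v),w-v\rangle+c$. If $c=0$, we are done. If $c>0$, this limit is positive when $w$ is replaced by $w_t=v+t(w-v)$ with $t>0$ small. Pseudomonotonicity then gives $\langle f(w_t),w_t-v\rangle\ge0$. Divide by $t$ and let $t\to0$. □

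## 3. Main Results

The following is the algorithm of [1].

**Algorithm 1.** Fix $u,x_0\in C$, constants $\gamma,\mu,\theta\in(0,1)$ and $\tau\in(0,2)$, and sequences $\alpha_n,\sigma_n,\delta_n\in(0,1)$. Given $x_n$, proceed as follows.

*Step 1.* If $x_n=P_C[x_n-f(x_n)]$, set $u_n=x_n$. Otherwise, let $\lambda_n$ be the first of $\mu,\mu\gamma,\mu\gamma^2,\dots$ for which $y_n=P_C[x_n-\lambda_nf(x_n)]$ satisfies
$$\lambda_n\|f(x_n)-f(y_n)\|\le\theta\|x_n-y_n\|,\tag{4}$$
and set
$$D_n=x_n-y_n+\lambda_nf(y_n),\qquad u_n=P_C\Big[x_n-\tau(1-\theta)\frac{\|x_n-y_n\|^2}{\|D_n\|^2}D_n\Big].$$

*Step 2.* Set $z_n=G_{\delta_n,\sigma_n}u_n$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$.

Put $\rho_n=0$ in the first case of Step 1, and $\rho_n=\|x_n-y_n\|^2/\|D_n\|$ in the second. In the next proposition, estimate (5) is from [1], and the treatment of the line search is standard; compare [6].

**Proposition 1.** *Algorithm 1 is well defined. For $p\in VI(C,f)$,*
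$$\|u_n-p\|^2\le\|x_n-p\|^2-\tau(2-\tau)(1-\theta)^2\rho_n^2,\qquad\|u_n-x_n\|\le2\rho_n.\tag{5}$$
*If $x_{n_k}\rightharpoonup v$ and $\rho_{n_k}\to0$, then $v\in VI(C,f)$.*

**Proof.** By (i), $f$ is bounded on bounded subsets of $C$. For $x,w\in C$, $t\in(0,1]$ and $y=P_C[x-tf(x)]$, we have $\|x-y\|\le t\|f(x)\|$. By (2),
$$\langle f(x),w-x\rangle\ge-\frac{\|x-y\|}{t}\big(\|w-y\|+\|f(x)\|\big).\tag{6}$$
If the trial value $t$ violates (4), then $\theta\|x-y\|/t<\|f(x)-f(y)\|$. Thus $\|x-y\|/t\to0$ along any rejected trials with $x$ bounded and $t\to0$. If all trials at $x_n$ were rejected, (6) would give $x_n\in VI(C,f)$, which is the first case of Step 1. So the search stops.

In the second case $y_n\ne x_n$. By Lemma 1, $\langle f(x_n),x_n-p\rangle\ge0$ and $\langle f(y_n),y_n-p\rangle\ge0$. Together with (2) and (4), this gives
$$\begin{aligned}\langle D_n,x_n-p\rangle&\ge\langle x_n-y_n-\lambda_nf(x_n),x_n-p\rangle+\lambda_n\langle f(y_n),x_n-y_n\rangle\\&\ge\langle x_n-y_n-\lambda_n(f(x_n)-f(y_n)),x_n-y_n\rangle\ge(1-\theta)\|x_n-y_n\|^2.\end{aligned}$$
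Hence $D_n\ne0$, and (5) follows from the nonexpansiveness of $P_C$.

For the last assertion, pass to a further subsequence along which one of the following holds.

- Every $x_n$ lies in $VI(C,f)$.
- The second case occurs and $\inf\lambda_n>0$. Since $D_n$ is bounded, $\|x_n-y_n\|/\lambda_n\to0$, and we use (6) with $t=\lambda_n$.
- The second case occurs and $\lambda_n\to0$. We use (6) with the rejected value $t=\lambda_n/\gamma$.

In each situation Lemma 3 applies. □

We now estimate Ishikawa's step. Instead of Ishikawa's convexity identity, we use a separation inequality in the spirit of [3,4]. Fix $p\in Fix(T)$. For $v\in C$, write
$$a=Av,\quad\bar v=v-\delta a,\quad b=A\bar v,\quad d=v-T\bar v=\delta a+b.$$
Then $G_{\delta,\sigma}v=v-\sigma d$. Put $\Delta(v)=\|v-p\|^2-\|G_{\delta,\sigma}v-p\|^2$.

**Proposition 2.**

*(a) If $T$ is $L$-Lipschitz, $L\ge1$ and $\delta<1/(1+L)$, then*
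$$\Delta(v)\ge\sigma(S_L(\delta)-\sigma)\|d\|^2,\qquad\|a\|\le(1+L)\|d\|.$$

*(b) Suppose in addition that $\delta>\delta_L$ and $\sigma=S_L(\delta)$. If $\{v_k\}$ is bounded and $\Delta(v_k)\to0$, then $Av_k\to0$.*

*(c) Let $0<c<1$ and $1\le\kappa<2/(1+c^2)$. There are $\vartheta,K,\delta_*>0$ such that, whenever $\delta\le\delta_*$, $\sigma\le\kappa\delta$ and $e:=e_T(c/\delta)\le1$,*
$$\Delta(v)\ge\sigma\delta\big[\vartheta\|a\|^2-Ke^2(1+\|v-p\|^2)\big],\qquad\forall v\in C.$$

**Proof.** Expanding the square gives
$$\Delta(v)/\sigma=2\delta\langle a,v-p\rangle+2\langle b,\bar v-p\rangle+\big[2\delta\langle a,b\rangle-\sigma\|d\|^2\big].\tag{7}$$
The first two terms are nonnegative, since $A$ is monotone and $Ap=0$. Monotonicity between $v$ and $\bar v$ gives $\langle a,b\rangle\le\|a\|^2$, that is,
$$\langle a,d\rangle\le(1+\delta)\|a\|^2.\tag{8}$$

(a) We have $\|d-a\|=\|Tv-T\bar v\|\le\delta L\|a\|$, so $\|d\|\ge(1-\delta L)\|a\|\ge\|a\|/(1+L)$. By this Lipschitz bound and (8), $\langle a,d\rangle=(1+\delta t)\|a\|^2$ for some $t\in[-L,1]$. Then
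$$\langle a,b\rangle=(1-\delta+\delta t)\|a\|^2,\qquad\|d\|^2\le(1+2\delta t+\delta^2L^2)\|a\|^2.\tag{9}$$
The function
$$t\mapsto\frac{2\delta(1-\delta+\delta t)}{1+2\delta t+\delta^2L^2}$$
has a positive denominator on $[-L,1]$, and its derivative has the sign of $\delta^2L^2+2\delta-1$. Its values at $t=1$ and $t=-L$ are the two entries of (1). Its minimum is therefore $S_L(\delta)$, which equals the first entry for $\delta\le\delta_L$ and the second for $\delta\ge\delta_L$. The two entries agree only at $\delta_L$. Hence $2\delta\langle a,b\rangle\ge S_L(\delta)\|d\|^2$, and (7) proves (a).

(b) By (9), the bracket in (7) is at least $\|a\|^2$ times an affine function of $t$ which vanishes at $-L$ and is positive at $1$. So, along $\{v_k\}$,
$$\langle a,v-p\rangle\to0,\qquad\langle b,\bar v-p\rangle\to0,\qquad(t+L)\|a\|^2\to0.$$
Put $\beta=1-\delta-\delta L>0$. Then
$$\|b-\beta a\|^2=\|(d-a)+\delta La\|^2\le2\delta^2L(t+L)\|a\|^2\to0.$$
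Consequently, $\langle b,\bar v-p\rangle=\beta\langle a,v-p\rangle-\beta\delta\|a\|^2+o(1)$. This forces $a\to0$.

(c) Choose $c'>c$ with $\kappa(1+c'^2)<2$. By the definition of $e$,
$$\|d-a\|\le(c+\delta)\|a\|+e(1+2\|v\|).$$
For small $\delta$, this gives $\|d-a\|^2\le c'^2\|a\|^2+K'e^2(1+\|v-p\|^2)$ with a constant $K'$. By (7) and (8),
$$\begin{aligned}\frac{\Delta(v)}{\sigma\delta}\ge2\langle a,b\rangle-\kappa\|d\|^2&=(\kappa-2\delta)\|a\|^2-2(\kappa-1)\langle a,d\rangle-\kappa\|d-a\|^2\\&\ge(2-\kappa-2\kappa\delta)\|a\|^2-\kappa\|d-a\|^2.\end{aligned}$$
The claim follows. □

**Theorem 1.** *Assume (i)–(iii), $\sum\alpha_n=\infty$, and one of the following conditions.*

*(A) $T$ is $L$-Lipschitz with $L\ge1$. For all large $n$, $\delta_n<1/(1+L)$ and $\sigma_n<S_L(\delta_n)$. Moreover,*
$$\frac{\alpha_n}{\sigma_n(S_L(\delta_n)-\sigma_n)}\to0.$$

*(B) $T$ is $L$-Lipschitz with $L\ge1$, $\delta_n\equiv\delta\in(\delta_L,1/(1+L))$, $\sigma_n\equiv S_L(\delta)$, and $\alpha_n\to0$.*

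*(C) $\delta_n\to0$ and, for some $c\in(0,1)$,*
$$\limsup\frac{\sigma_n}{\delta_n}<\frac2{1+c^2},\qquad\frac{\alpha_n}{\sigma_n\delta_n}\to0,\qquad\frac{\sigma_n\delta_n\,e_T(c/\delta_n)^2}{\alpha_n}\to0.$$

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $P_\Lambda u$.*

**Proof.** Let $p=P_\Lambda u$ and $s_n=\|x_n-p\|^2$. In all three cases $\alpha_n\to0$ and $T$ is uniformly continuous on bounded sets. In case (C), the latter holds because $e_T(c/\delta_n)\to0$.

*Step 1. A common estimate.* By Proposition 2, for large $n$,
$$\|G_{\delta_n,\sigma_n}v-p\|^2\le\|v-p\|^2-\Gamma_n(v)+\alpha_n\eta_n(1+\|v-p\|^2),\tag{10}$$
where $\Gamma_n\ge0$ and $0\le\eta_n\to0$. In cases (A) and (B), take $\Gamma_n=\Delta$ and $\eta_n=0$. In case (C), take $\Gamma_n(v)=\vartheta\sigma_n\delta_n\|Av\|^2$ and $\eta_n=K\sigma_n\delta_ne_T(c/\delta_n)^2/\alpha_n$. In each case,
$$\{v_k\}\text{ bounded and }\Gamma_{n_k}(v_k)=O(\alpha_{n_k})\ \Longrightarrow\ Av_k\to0.\tag{11}$$

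*Step 2. The sequence $\{x_n\}$ is bounded.* Once $\eta_n\le1/2$, convexity, (5) and (10) give
$$s_{n+1}\le(1-\alpha_n/2)s_n+\alpha_n(\|u-p\|^2+1/2).$$
Boundedness follows by induction.

*Step 3. $x_n\to p$.* We have $s_{n+1}\le(1-\alpha_n)\|z_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle$. By (5) and (10), $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for large $n$, where
$$t_n=2\langle u-p,x_{n+1}-p\rangle+\eta_n(1+s_n)-\frac{1-\alpha_n}{\alpha_n}\big[\Gamma_n(u_n)+\tau(2-\tau)(1-\theta)^2\rho_n^2\big].$$
Suppose that $t_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup v$ along it. The bracket is then $O(\alpha_n)$, so $\rho_n\to0$ and, by (11), $Au_n\to0$.

It follows that $u_n-x_n\to0$, $z_n-u_n\to0$ and $x_{n+1}-x_n\to0$ along the subsequence. Proposition 1 and the comment after Lemma 1 give $v\in\Lambda$. Therefore $\varepsilon\le2\langle u-p,v-p\rangle\le0$, a contradiction. Thus $\limsup t_n\le0$, and Lemma 2 completes the proof. □

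**Remark 1.** We have $S_L(\delta)>\delta$ for $\delta<\delta_L$. Under (C2), $\sigma_n(S_L(\delta_n)-\sigma_n)$ is therefore bounded away from zero, so case (A) contains [1, Theorem 1]. The new range includes values $\sigma>\delta$, since $S_L(\delta)/\delta\to2$ as $\delta\to0$. It also includes values $\delta\ge\delta_L$.

**Theorem 2.** *Let $L>1$, $\delta_n\equiv\delta\in(0,1)$ and $\sigma_n\equiv\sigma\in(0,1)$. The following are equivalent.*

*(a) Algorithm 1 converges strongly to $P_\Lambda u$ for all data satisfying (i)–(iii) with $T$ $L$-Lipschitz, all $u,x_0,\gamma,\mu,\theta,\tau$, and all $\{\alpha_n\}$ satisfying (C1).*

*(b) Either $\delta\le\delta_L$ and $\sigma<S_L(\delta)$, or $\delta_L<\delta<1/(1+L)$ and $\sigma\le S_L(\delta)$.*

*If (b) fails, there is a counterexample in $\mathbb R^2$ with $f$ linear and monotone.*

**Proof.** Theorem 1 shows that (b) implies (a). Suppose that (b) fails, and identify $\mathbb R^2$ with $\mathbb C$. Put $\tau'=\tau(1-\theta)$.

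*Case 1: $\sigma\ge2\delta/(1+2\delta+\delta^2L^2)$.* Take $C=\mathbb C$, $f=0$ and $Tx=(1-i\omega)x$, where $\omega=\sqrt{L^2-1}$. Then $\Lambda=\{0\}$, and $G_{\delta,\sigma}$ is multiplication by
$$g=1-\sigma\delta\omega^2-i\sigma\omega(1+\delta),\qquad|g|^2=1+\sigma\omega^2\big[\sigma(1+2\delta+\delta^2L^2)-2\delta\big].\tag{12}$$
If $|g|>1$, the choice $u=0$, $x_0=1$ gives $|x_n|\to\infty$.

If $|g|=1$, take $u=x_0=1$. There are infinitely many $n$ with $\operatorname{Re}g^{n+1}\ge1/2$. Let $\alpha_n=1/(j+1)$ at the $j$-th such index, and $\alpha_n=2^{-n-1}$ at all other indices. Then (C1) holds. The numbers $s_n=\max\{0,\frac12-\operatorname{Re}(g^{-n}x_n)\}$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+2^{-n}$. By Lemma 2, $\liminf|x_n|\ge1/2$.

*Case 2: the remaining pairs.* Now either $\delta>1/(1+L)$, or $\delta\le1/(1+L)$ and $\sigma$ exceeds the second entry of (1). We can therefore choose $k\in(0,1+L)$ such that $\beta=1-\delta k$ satisfies
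$$\delta+\beta>0,\qquad2\delta\beta<\sigma(\delta+\beta)^2.$$
Indeed, take $k$ slightly above $1/\delta$ in the first situation, and $k$ close to $1+L$ in the second. Then choose $\tau$ and $\theta$ with $\tau'$ so close to $2$ that
$$E:=2-\frac2{\tau'}-\frac{2\delta\beta}{\sigma(\delta+\beta)^2}>0.\tag{13}$$

*The operator $T$.* Let $C=\{x=r+iw:r\ge0\}$ and $0<\varepsilon\le1$. Let $\omega(x)$ be $k$ times the slope $w/r$ truncated to $[-\varepsilon,\varepsilon]$, with $\omega(iw)=k\varepsilon\operatorname{sign}w$. Put $Ax=i\omega(x)x$ and $T=I-A$. Since $\operatorname{Re}Tx=r+\omega(x)w\ge0$, we have $T(C)\subset C$. Also
$$\langle Ax_1-Ax_2,x_1-x_2\rangle=(\omega(x_2)-\omega(x_1))(r_1w_2-r_2w_1)\ge0,$$
so $T$ is pseudocontractive. It is continuous and piecewise smooth. Where $\zeta=w/r$ satisfies $|\zeta|<\varepsilon$, its Jacobian is
$$\begin{pmatrix}1-k\zeta^2&2k\zeta\\0&1-k\end{pmatrix}.$$
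On the two other sectors it is multiplication by $1\mp ik\varepsilon$. These maps have norm at most $\max\{1,|1-k|\}+3k\varepsilon$. Hence $T$ is $L$-Lipschitz for small $\varepsilon$. Its fixed point set is $[0,\infty)$.

For $v=1+i\zeta$ with $\zeta>0$ small, the slope of $\bar v$ is $\zeta'=\beta\zeta/(1+\delta k\zeta^2)$. Thus $G_{\delta,\sigma}v=gv$, where
$$g=1-\sigma\delta k^2\zeta\zeta'-i\sigma k(\delta\zeta+\zeta').$$
Put $\varphi=-\arg g$. As $\zeta\to0$, we have $\varphi\sim\sigma k(\delta+\beta)\zeta$ and
$$|g|^2=1+\Big(1-\frac{2\delta\beta}{\sigma(\delta+\beta)^2}\Big)\varphi^2+o(\varphi^2).\tag{14}$$

*The operator $f$.* Let $f(x)=-i(h/\mu)x$ with $0<h\le\theta$. It has no zero on $(0,\infty)$, which lies in the interior of $C$. So $\Lambda=\{0\}$. If $h$ and $\arg x_n$ are small, then $\lambda_n=\mu$, no projection is active, and
$$y_n=(1+ih)x_n,\qquad D_n=(h^2-2ih)x_n,\qquad u_n=mx_n,$$
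where
$$m=1+\frac{\tau'h(2i-h)}{4+h^2},\qquad|m|^2=1-\frac{\tau'(2-\tau')h^2}{4+h^2}.$$
Here $\arg m\sim\tau'h/2$ as $h\to0$. For small $\zeta$ we can thus choose a small $h$ with $\arg m=\varphi$. Then $|m|^2=1-(2/\tau'-1)\varphi^2+o(\varphi^2)$. By (13) and (14), $\varrho=gm$ is a positive real number with
$$\varrho^2=1+E\varphi^2+o(\varphi^2)>1.$$

Take $u=x_0=v/m$. Both maps $x_n\mapsto u_n$ and $u_n\mapsto z_n$ are positively homogeneous. Hence $x_n=r_nx_0$ with $r_{n+1}=\alpha_n+(1-\alpha_n)\varrho r_n$. So $|x_n|\to\infty$ for every sequence satisfying (C1). □

**Remark 2.** Like (C2), condition (b) does not involve $\tau$ or $\theta$. Case 1 works for every $(\tau,\theta)$, and Case 2 works whenever (13) holds. For $\delta>1/(1+L)$ we have $\beta<0$, so (13) holds for any given $(\tau,\theta)$ once $\sigma$ is small. For a single prescribed pair $(\tau,\theta)$, some points outside (b) are covered by neither example, and we do not decide them.

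**Theorem 3.** *Fix any admissible $\gamma,\mu,\theta,\tau$, and let*
$$\alpha_n=(n+2)^{-k_1},\qquad\sigma_n=(n+2)^{-k_2},\qquad\delta_n=(n+2)^{-k_3},\qquad k_1,k_2,k_3>0.$$
*Algorithm 1 converges strongly to $P_\Lambda u$, for all $u,x_0$ and all data satisfying (i)–(iii) with $T$ Lipschitz, if and only if*
$$k_3\le k_2\quad\text{and}\quad k_2+k_3<k_1\le1.\tag{15}$$
*For $0<\nu<1$, it does so for all such data with $T$ of Hölder type $\nu$ if and only if (15) holds and*
$$k_1<k_2+\frac{1+\nu}{1-\nu}\,k_3.\tag{16}$$

**Proof.** Sufficiency follows from Theorem 1(C) with $c=1/2$ and from (3). We prove necessity. The examples in Steps 1–3 are linear, so they belong to all the classes considered.

*Step 1. $k_1\le1$.* Otherwise take $C=\mathbb R$, $f=0$, $T=I$ and $x_0\ne u$. Then $x_n-u=\prod_{j<n}(1-\alpha_j)(x_0-u)$ does not tend to $0$.

*Step 2. $k_1>k_2+\min\{k_2,k_3\}$.* Otherwise $\alpha_n\ge\max\{\sigma_n^2,\sigma_n\delta_n\}$. Take $C=\mathbb C$, $Tx=(1-i)x$, $u=1$, and $f(r+iw)=i(h/\mu)w$ with $h>0$ small. Then $\Lambda=\{0\}$. For $x_n=r_n+iw_n$, the algorithm gives
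$$u_n=r_n+iqw_n,\qquad q=1-\frac{\tau(1-\theta)h}{2-h}\in(0,1).$$
By (12),
$$|w_{n+1}|\le q|w_n|+2\sigma_n|r_n|,\qquad r_{n+1}=\alpha_n+(1-\alpha_n)\big[(1-\sigma_n\delta_n)r_n+\sigma_n(1+\delta_n)qw_n\big].$$
Suppose that $x_n\to0$. Since $\sigma_{n+1}/\sigma_n\to1$, the first relation gives $w_n=o(\sigma_n)$. The second then gives $r_{n+1}-r_n=\alpha_n(1+o(1))$. Hence $r_n\to\infty$, a contradiction.

*Step 3. $k_3\le k_2$.* Otherwise $\delta_n=o(\sigma_n)$ and, by Step 2, $\alpha_n=o(\sigma_n^2)$. Take the same $T$ with $f=0$, $u=0$ and $x_0=1$. By (12),
$$|x_{n+1}|^2=\big(1+\sigma_n^2(1+o(1))\big)|x_n|^2,$$
so $x_n\not\to0$. This proves (15).

*Step 4. An operator of Hölder type $\nu$.* Assume (15) and suppose that (16) fails. Then
$$\sigma_n\le\delta_n,\qquad\alpha_n\le\sigma_n\delta_n^{(1+\nu)/(1-\nu)}.\tag{17}$$
Fix $\psi\in(0,\pi/6]$ with $\tan^2\psi\le4\nu$. For a constant $M>0$, chosen in Step 6, define on $\mathbb C$
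$$B(\zeta)=Me^{i\psi}|\zeta|^{\nu-1}\zeta,\qquad B(0)=0.$$
In the polar frame, the Jacobian of $B$ is a positive multiple of $\operatorname{diag}(\nu,1)$ followed by the rotation through $\psi$. Its symmetric part has positive trace, and its determinant is a positive multiple of $\nu\cos^2\psi-\frac14(1-\nu)^2\sin^2\psi\ge0$. So $B$ is monotone.

Let $H=\mathbb R\times\mathbb C$ and $C=\{r(1,\zeta):r\ge0,\ |\zeta|\le R\}$. Define $T=I-A$ by
$$A\big(r(1,\zeta)\big)=r\big(-\langle B(\zeta),\zeta\rangle,\ B(\zeta)\big).$$
For $x_j=r_j(1,\zeta_j)$,
$$\langle Ax_1-Ax_2,x_1-x_2\rangle=r_1r_2\langle B(\zeta_1)-B(\zeta_2),\zeta_1-\zeta_2\rangle\ge0.$$
We have $\langle B(\zeta),\zeta\rangle=M\cos\psi\,|\zeta|^{1+\nu}\ge0$, and $|\zeta-B(\zeta)|\le|\zeta|$ for large $|\zeta|$. So $T(C)\subset C$ when $R$ is large.

The function $\zeta\mapsto A(1,\zeta)$ is bounded and $\nu$-Hölder on $|\zeta|\le R$, and $r_2|\zeta_1-\zeta_2|\le(1+R)\|x_1-x_2\|$. Hence $T$ is of Hölder type $\nu$. Take $f=0$ and $u=0$, so that $P_\Lambda u=0$.

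*Step 5. The slope stays away from zero.* Let $v=(1,\zeta)$ with $\zeta\ne0$, and let $t=\sigma/\delta\in(0,1]$. Put
$$\xi=\delta M|\zeta|^{\nu-1},\qquad\chi=1-\xi e^{i\psi},\qquad\Theta(\xi)=\xi e^{i\psi}|\chi|^{\nu-1}\chi.$$
Note that $|\chi|\ge\sin\psi$. Direct computation gives $\bar v=N(1,\zeta')$ and $G_{\delta,\sigma}v=N^+(1,\zeta^+)$, where
$$N=1+\delta\langle B(\zeta),\zeta\rangle,\qquad\zeta'=\chi\zeta/N,\qquad N^+=1+\sigma\big[\delta\langle B(\zeta),\zeta\rangle+N\langle B(\zeta'),\zeta'\rangle\big],$$
$$N^+\zeta^+=\zeta\big[1-t\xi e^{i\psi}(\delta+N^{1-\nu}|\chi|^{\nu-1}\chi)\big].\tag{18}$$
Consequently, as $\delta\to0$, uniformly in $\zeta$ and $t$,
$$\zeta^+=\zeta\,\frac{1-t\Theta(\xi)(1+O(\delta))}{1+tO(\delta)}.$$

As $\xi\to\infty$, $\Theta(\xi)\sim-e^{2i\psi}\xi^{1+\nu}$. So there is $\xi_0$ such that $|\Theta|\ge1$ and $\operatorname{Re}\Theta\le-|\Theta|/4$ for $\xi\ge\xi_0$. For such $\xi$ and small $\delta$, we get $|\zeta^+|\ge|\zeta|$.

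Next, $\Theta(\xi)$ is real and positive only at $\xi=1/(2\cos\psi)$, where it equals $\xi^{1+\nu}<1$. By compactness, $|1-t\Theta(\xi)|\ge2c_0>0$ for $(t,\xi)\in[0,1]\times[0,\xi_0]$. For such $\xi$ and small $\delta$, we get $|\zeta^+|\ge c_0|\zeta|$. The constants $\xi_0$ and $c_0$ depend only on $\nu$ and $\psi$.

Write $x_n=r_n(1,\zeta_n)$ and $\ell_n=(M\delta_n/\xi_0)^{1/(1-\nu)}$. The anchor $u=0$ does not change slopes, and $\xi\le\xi_0$ means $|\zeta_n|\ge\ell_n$. Hence there is $n_0$, independent of $x_0$, such that
$$\zeta_n\ne0\ \Longrightarrow\ |\zeta_{n+1}|\ge\min\{|\zeta_n|,c_0\ell_n\},\qquad n\ge n_0.$$
For each fixed $n$, the map $\zeta\mapsto\zeta^+$ is continuous and fixes $0$. By (18), it does not vanish at small $\zeta\ne0$. So $\zeta_{n_0}\neq0$ if $x_0=(1,\zeta_0)$ with $\zeta_0\ne0$ small enough. Since $\ell_n$ decreases to $0$, we conclude that $|\zeta_n|\ge c_0\ell_n$ for all large $n$.

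*Step 6. Divergence.* For large $n$, $|\zeta_n'|\ge\frac12c_0\ell_n\sin\psi$. Therefore
$$N_n^+\ge1+\sigma_nM\cos\psi\,|\zeta_n'|^{1+\nu}\ge1+c_1M^{2/(1-\nu)}\sigma_n\delta_n^{(1+\nu)/(1-\nu)},$$
where $c_1>0$ depends only on $\nu$ and $\psi$. Choose $M$ with $c_1M^{2/(1-\nu)}\ge3$. By (17), for large $n$,
$$r_{n+1}=(1-\alpha_n)N_n^+r_n\ge(1-\alpha_n)(1+3\alpha_n)r_n\ge(1+\alpha_n)r_n.$$
Thus $\|x_n\|\to\infty$. □

**Corollary 1.** *Assume (i)–(iii), and take*
$$\sigma_n=\delta_n=(n+3)^{-1/3},\qquad\alpha_n=\frac{\sigma_n\delta_n}{\ln(n+3)}.$$
*If $T$ is of Hölder type $\nu$ for some $\nu\in(0,1)$, in particular if $T$ is Lipschitz, then $x_n\to P_\Lambda u$.*

**Corollary 2.** *Assume (i)–(iii), and let $T$ be uniformly continuous. Take $\sigma_n,\delta_n$ as in Corollary 1 and*
$$\alpha_n=\sigma_n\delta_n\min\Big\{1,\max\Big\{e_T\Big(\frac1{2\delta_n}\Big),\frac1{\ln(n+3)}\Big\}\Big\}.$$
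*Then $x_n\to P_\Lambda u$.*

Both corollaries follow from Theorem 1(C) with $c=1/2$; the first also uses (3).

## 4. Applications

Many algorithms rely on the fact that Ishikawa's step does not increase the distance to any fixed point. The results above give the exact range of this property.

**Theorem 4.** *Let $L>1$ and $\delta,\sigma\in(0,1)$. The inequality $\|G_{\delta,\sigma}v-p\|\le\|v-p\|$ holds for every $L$-Lipschitz pseudocontraction $T:C\to C$, every $v\in C$ and every $p\in Fix(T)$ if and only if $\delta<1/(1+L)$ and $\sigma\le S_L(\delta)$.*

**Proof.** Sufficiency is Proposition 2(a). If $\sigma$ exceeds the first entry of (1), then $|g|>1$ in (12). In all remaining cases, $k$ can be chosen as in Case 2 of Theorem 2, and $|g|>1$ in (14) for small $\zeta$. In both examples the inequality fails for $p=0$. □

Finally, let $T$ be $k$-strictly pseudocontractive with $0<k<1$, that is,
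$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
Then $T$ is pseudocontractive, and it is Lipschitz with constant $L=(1+k)/(1-k)$ [18]. Theorem 1 and Corollary 1 give the following extension of [1, Theorem 2].

**Theorem 5.** *Assume (i) and (ii), let $T$ be $k$-strictly pseudocontractive, and let $\Lambda\ne\emptyset$. Then Algorithm 1 converges strongly to $P_\Lambda u$ if $\sum\alpha_n=\infty$ and (A) holds with $L=(1+k)/(1-k)$. It also does so with the parameters of Corollary 1, which do not depend on $k$.*

**Remark 3.** Theorem 5 gives sufficient conditions only. We do not claim that they are necessary for this smaller class of operators.
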